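\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathrm D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A sharp $O(1/k^2)$ rate for consensus-based parallel ADMM in regression with combined regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel alternating direction method of multipliers (ADMM) of Wu, Zhang and Cui fits elastic-net, sparse fused lasso and sparse group lasso regressions to distributed data. They proved that its squared step is $O(1/k)$, an order that is optimal for ADMM in general. We prove that the same algorithm, without acceleration or averaging, has squared step $O(1/k^2)$ whenever the loss and the penalties are separable convex functions. No smoothness, growth or error bound condition is needed. The constant depends only on certain principal angles of the distributed design, and for every design it is optimal up to an absolute factor. We also determine which of the twelve convex models of Wu, Zhang and Cui admit an $O(1/k^2)$ bound that is uniform in the response and the lasso parameter. Nine do, and for eight of them we give a polynomial constant. For the other three, the order $1/k$ is optimal even for a fixed $2\times2$ design.
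\end{abstract}

\section{Introduction}
When a regression dataset is spread over several machines, every iteration of a solver costs a round of communication, so it is important to know how many iterations are needed. We study this question for
\begin{equation}\label{model}
\min_{\beta\in\R^p}\ \sum_{m=1}^M\cL_m(y_m-X_m\beta)+P_1(\beta)+P_2(G\beta).
\end{equation}
Here the $m$-th machine holds the rows $(X_m,y_m)$ of the design $X\in\R^{n\times p}$ and the response $y\in\R^n$. The function $\cL_m$ is a loss, $P_1$ and $P_2$ are penalties, and $G$ is the identity or the first-difference matrix $F$.

Wu, Zhang and Cui \cite{WZC} proposed a consensus-based parallel ADMM (CPADMM) for \eqref{model}. Their Theorem 1 states that its primal--dual iterates $v^k$ converge to a solution $v^*$ and that
\begin{equation}\label{old}
\Delta_k^2\le\frac{R^2}{k+1},\qquad\text{where}\quad \Delta_k=\|v^k-v^{k+1}\|_H,\quad R=\|v^0-v^*\|_H,
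\end{equation}
in a seminorm recalled in Section~\ref{sec3}. Although this rate is called linear in \cite{WZC}, it is sublinear. For ADMM in general its order cannot be improved, because two lines at an angle of about $k^{-1/2}$ give $\Delta_k^2\asymp R^2/k$.

That example changes the geometry of the problem with $k$. In regression the design is fixed, and one solves many problems with different responses, tuning parameters and weights. This paper finds the rate that holds uniformly over such problems. There are three main results.
\begin{enumerate}
\item For all separable convex losses and penalties, $\Delta_k^2\le81\chi^2R^2/k^2$, where $\chi$ depends only on $X_1,\dots,X_M$ and $G$ (Theorem~\ref{T1}).
\item For every design, the exponent $2$ is optimal, and so is the constant up to an absolute factor (Theorem~\ref{T2}).
\item Exactly nine of the twelve convex models in \cite{WZC} satisfy an $O(R^2/k^2)$ bound uniformly in $y$ and the lasso parameter. These include three nonseparable models (Theorems~\ref{T3} and~\ref{T4}).
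\end{enumerate}
The first result rests on one observation. The Jacobians of the iteration are convex combinations of finitely many Douglas--Rachford maps for pairs of subspaces. They therefore obey a common sector condition, which excludes slow rotation.

Section~\ref{sec2} reviews the models and earlier work. Section~\ref{sec3} recalls the algorithm, Section~\ref{sec4} states the results, and Section~\ref{sec5} concludes. The proofs are in the Appendix.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the vector of ones, and $(F\beta)_j=\beta_j-\beta_{j+1}$. We write $\cL(r)=\sum_m\cL_m(r_m)$, $[B,C]=BC-CB$, and $\D a^k=a^{k+1}-a^k$ for any sequence. A function is \emph{separable} if it is a sum of functions of single coordinates. A \emph{coordinate subspace} is obtained by setting some coordinates to zero.

\section{Preliminaries and Literature Review}\label{sec2}
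\subsection{Combined regularizations}
Throughout, $\cL_m$, $P_1$ and $P_2$ are closed, proper and convex. Constraints on $\beta$ are included in $P_1$. The convex models of \cite{WZC} take $P_1=\lambda_1\|\cdot\|_1$ and combine one of four losses with one of three second penalties. Table~\ref{tab} lists them with our results. The square root loss is a multiple of $\|r_m\|$, and $\|\beta\|_{2,1}$ is the sum of the Euclidean norms of disjoint groups. All the other functions are separable. The least squares and Huber losses have Lipschitz gradients.

\begin{table}[h]\small\centering
\caption{Bounds on $\Delta_k^2/R^2$ that are uniform in $y$, $\lambda_1$ and $v^0$.}\label{tab}
\begin{tabular}{lccc}
\toprule
& Elastic-net & Sparse fused lasso & Sparse group lasso\\
Loss & $\lambda_2\|\beta\|^2$ & $\lambda_2\|F\beta\|_1$ & $\lambda_2\|\beta\|_{2,1}$\\
\midrule
Least squares & $k^{-2}$ (Thms \ref{T1}, \ref{T3}a) & $k^{-2}$ (Thms \ref{T1}, \ref{T3}b) & $k^{-2}$ (Thm \ref{T3}c)\\
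Huber & $k^{-2}$ (Thms \ref{T1}, \ref{T3}a) & $k^{-2}$ (Thms \ref{T1}, \ref{T3}b) & $k^{-2}$ (Thm \ref{T3}c)\\
Quantile & $k^{-2}$ (Thms \ref{T1}, \ref{T3}a) & $k^{-2}$ (Thm \ref{T1}) & only $k^{-1}$ (Thm \ref{T4})\\
Square root & $k^{-2}$ (Thm \ref{T3}a) & only $k^{-1}$ (Thm \ref{T4}) & only $k^{-1}$ (Thm \ref{T4})\\
\bottomrule
\end{tabular}
\end{table}

In \cite{WZC}, the scad and mcp penalties are handled through a sequence of problems in which $P_1$ is a weighted $\ell_1$ norm. Our upper bounds apply to each of these problems, with constants independent of the weights.

\subsection{Existing convergence rates}
The bound \eqref{old} follows He and Yuan \cite{HY}. Davis and Yin \cite{DY1} improved it to $o(1/k)$ and showed that the exponent is sharp in Hilbert space. The exact worst-case constants for the proximal point and Douglas--Rachford methods are in \cite{GY,AZ}. Chen et al.\ \cite{Chen} show that, even in fixed dimension, neither the last iterate nor the average of ADMM has a uniform KKT residual bound better than $k^{-1/2}$.

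Faster rates are known in three situations. First, one may change the algorithm: Halpern acceleration gives squared residual $O(1/k^2)$ for general convex problems \cite{Sun}. Second, one of the two functions in the splitting may be smooth \cite{DY2,LH}. In CPADMM both take the value $+\infty$, even for a smooth loss. Third, an error bound gives geometric convergence. This covers piecewise linear-quadratic problems \cite{YH}, some further structured models \cite{YZZ}, and conic programs under suitable regularity conditions \cite{DLY}. On a fixed instance such rates eventually beat ours, but their constants depend on the instance. Theorem~\ref{T2}(b) shows that this dependence cannot be removed for CPADMM, even on piecewise linear problems.

Guarantees governed by a condition number of the constraint matrix are known for a different first-order method for linear programs \cite{Cole}. Our $\chi$ is a relative of Stewart's condition number \cite{St}.

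\subsection{Proximal operator}\label{sec23}
Let $\prox_\varphi(u)=\argmin_x\{\varphi(x)+\frac12\|x-u\|^2\}$. We use the following standard facts; see \cite{BC}. A map $T$ is \emph{firmly nonexpansive} if
\[
\|Tu-Tu'\|^2+\|(I-T)u-(I-T)u'\|^2\le\|u-u'\|^2 .
\]
In finite dimension, the iterates of such a map converge to a fixed point if one exists. Proximal operators are firmly nonexpansive, and so is the Douglas--Rachford map $I-p_2+p_1\circ(2p_2-I)$ built from two proximal operators $p_1,p_2$. A proximal operator is the gradient of a convex function, so almost everywhere it has a symmetric Jacobian $J$ with $0\preceq J\preceq I$.

Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto subspaces $\cU,\cV$. The space is an orthogonal sum of lines and planes invariant under both, and in each plane $\cU$ and $\cV$ are lines at an angle $\theta\in(0,\pi/2)$ \cite{Ha}. The matrix $N_0=\Pi_1+\Pi_2-2\Pi_1\Pi_2$ is $0$ or $1$ on each invariant line. On each plane, a direct computation (compare \cite{BBNPW}) gives
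\begin{equation}\label{plane}
\|N_0x\|=\sin\theta\,\|x\|,\qquad \ip{x}{N_0x}=\sin^2\theta\,\|x\|^2,\qquad \|(I-N_0)x\|=\cos\theta\,\|x\|.
\end{equation}
Let $\chi(\cU,\cV)$ be the largest value of $1/\sin\theta$, or $1$ if there is no plane. It is the least constant $c\ge1$ such that $\dist(x,\cU\cap\cV)\le c\dist(x,\cV)$ for all $x\in\cU$.

\section{Parallel ADMM algorithm}\label{sec3}
Problem \eqref{model} is written in \cite{WZC} as
\begin{equation}\label{con}
\min\ \cL(r)+P_1(\beta)+P_2(b)\quad\text{s.t.}\quad X_m\beta_m+r_m=y_m,\quad \beta_m=\beta,\quad G\beta=b,
\end{equation}
with multipliers $d_m,e_m,f$. Put $\rho=1$ if $G=I$ and $\rho=4$ if $G=F$, and let $K=(\rho I-G^\top G)^{1/2}$. For a penalty parameter $\mu>0$, CPADMM is
\begin{equation}\label{alg}
\left\{\begin{aligned}
\beta^{k+1}&=\argmin_\beta\ P_1(\beta)+\tfrac\mu2\textstyle\sum_m\|\beta_m^k-\beta-e_m^k/\mu\|^2\\
&\qquad\qquad+\tfrac\mu2\|G\beta-b^k-f^k/\mu\|^2+\tfrac\mu2\|K(\beta-\beta^k)\|^2,\\
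b^{k+1}&=\prox_{P_2/\mu}(G\beta^{k+1}-f^k/\mu),\\
r_m^{k+1}&=\prox_{\cL_m/\mu}(y_m-X_m\beta_m^k+d_m^k/\mu),\\
\beta_m^{k+1}&=(I+X_m^\top X_m)^{-1}\big[X_m^\top(y_m-r_m^{k+1}+d_m^k/\mu)+\beta^{k+1}+e_m^k/\mu\big],\\
d_m^{k+1}&=d_m^k-\mu(X_m\beta_m^{k+1}+r_m^{k+1}-y_m),\\
e_m^{k+1}&=e_m^k-\mu(\beta_m^{k+1}-\beta^{k+1}),\qquad f^{k+1}=f^k-\mu(G\beta^{k+1}-b^{k+1}).
\end{aligned}\right.
\end{equation}
The term with $K$ is the linearization of \cite{WZC}. We include in it a factor $\mu$, which the closed-form $\beta$-update requires and which is omitted from the matrix $S$ printed there. For $v=(\beta,\{\beta_m\},b,z)$ with $z=(d,e,f)$, the seminorm in \eqref{old} is
\[
\|v\|_H^2=\mu\Big(\|K\beta\|^2+\|b\|^2+\sum_m\big(\|\beta_m\|^2+\|X_m\beta_m\|^2\big)\Big)+\frac1\mu\|z\|^2 .
\]
We assume that the Lagrangian of \eqref{con} has a saddle point, and $v^*$ comes from any such point. The start $v^0$ and the parameter $\mu$ are arbitrary.

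\section{Convergence Analysis and Algorithm Complexity}\label{sec4}
We first write \eqref{alg} as a Douglas--Rachford iteration. This reduction is classical \cite{EB}, and absorbing the linearization into an extra variable is also a known device \cite{OV}. Dividing the objective and the multipliers by $\mu$ leaves $\Delta_k/R$ unchanged. We therefore take $\mu=1$ here and in the proofs; the theorems are stated for general $\mu$.

Define a linear map with four blocks by
\[
A(\beta,r)=\big(G\beta,\ K\beta,\ \{-\beta\}_{m=1}^M,\ r\big),\qquad\text{so that}\qquad \|A(\beta,r)\|^2=(M+\rho)\|\beta\|^2+\|r\|^2 .
\]
Its columns are orthogonal. Set
\[
\varphi_1\big(A(\beta,r)\big)=P_1(\beta)+\cL(r),\qquad
\varphi_2\big(b,a,\{-\beta_m\},\{y_m-X_m\beta_m\}\big)=P_2(b),
\]
with the value $+\infty$ at points not of these forms, and let $p_i=\prox_{\varphi_i}$. In the variables
\[
x^k=A(\beta^k,r^k),\quad w^k=\big(b^k,K\beta^k,\{-\beta_m^k\},\{y_m-X_m\beta_m^k\}\big),\quad \zeta^k=(f^k,0,e^k,d^k),
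\]
the algorithm reads
\begin{equation}\label{two}
x^{k+1}=p_1(w^k+\zeta^k),\qquad w^{k+1}=p_2(x^{k+1}-\zeta^k),\qquad \zeta^{k+1}=\zeta^k-x^{k+1}+w^{k+1},
\end{equation}
and $H$-distances are Euclidean distances between pairs $(w,\zeta)$. Put $u^k=w^k-\zeta^k$. For $k\ge1$ we have $w^k=p_2(u^k)$, and hence
\[
u^{k+1}=u^k-N(u^k),\qquad N(u)=p_2(u)-p_1(2p_2(u)-u).
\]
The saddle point satisfies $\zeta^*\in\partial\varphi_1(w^*)$ and $-\zeta^*\in\partial\varphi_2(w^*)$, so $u^*=w^*-\zeta^*$ is a zero of $N$. Conversely, every zero of $N$ gives a saddle point.

Let $\bar w=w^0-w^*$ and $\bar\zeta=\zeta^0-\zeta^*$. Since $2p_1-I$ is nonexpansive,
\[
2\|u^1-u^*\|\le\|2(x^1-w^*)-\bar w-\bar\zeta\|+\|\bar w-\bar\zeta\|\le\|\bar w+\bar\zeta\|+\|\bar w-\bar\zeta\|\le2R .
\]
Write $\delta_k=\|N(u^k)\|$. Firm nonexpansiveness of $p_2$ and $I-N$ now gives, for $k\ge1$,
\begin{equation}\label{basic}
\Delta_k\le\delta_k,\qquad \delta_{k+1}\le\delta_k\le R/\sqrt k,\qquad \|v^k-v^*\|_H\le\|u^k-u^*\|\le R .
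\end{equation}

\subsection{The Convergence of CPADMM}
For subspaces $\cS$ of pairs $(\beta,r)$ and $\cE$ of vectors $b$, let
\[
\cU(\cS)=A\cS,\qquad \cV(\cE)=\big\{(b,a,\{\beta_m\},\{X_m\beta_m\}):\ b\in\cE,\ a,\beta_1,\dots,\beta_M\in\R^p\big\}.
\]
The condition number of the distributed design is
\begin{equation}\label{chi}
\chi=\max\big\{\chi(\cU(\cS),\cV(\cE)):\ \cS,\cE\text{ coordinate subspaces}\big\}.
\end{equation}
It does not depend on $y$, $\mu$, the loss or the penalties. For $t>0$ we also put
\[
\Gamma(t)=\sqrt{1+\|X\|^2}\,\Big(1+t\sqrt{M+\rho+\|X\|^2}\Big).
\]

\begin{thm}\label{T1}
Let $\cL$, $P_1$ and $P_2$ be separable. Then for all $k\ge1$,
\begin{equation}\label{new}
\|v^k-v^{k+1}\|_H^2\le\frac{81\chi^2}{k^2}\,\|v^0-v^*\|_H^2 .
\end{equation}
Moreover $\sqrt{M+1}\le\chi\le\Gamma(1/\sigma)$, where $\sigma$ is the least nonzero singular value among all submatrices of $(X^\top,G^\top)^\top$.
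\end{thm}

\begin{thm}\label{T2}
Fix any $X_1,\dots,X_M$, $G$ and $\mu$. Each of the following holds for a suitable separable problem and a start with $R>0$.
\begin{enumerate}
\item[(a)] $\Delta_k\ge\chi R/(3k)$ at $k=\lfloor\chi^2\rfloor$.
\item[(b)] $\Delta_k=R/(k+1)$ at any prescribed $k$.
\item[(c)] $k^{1+\epsilon}\Delta_k\to\infty$ for any prescribed $\epsilon>0$.
\end{enumerate}
In (a) and (b), $\cL$, $P_1$ and $P_2$ are $\ell_1$ norms with nonnegative weights.
\end{thm}

\begin{rem}
For every design, the best constant $C$ in the bound $\Delta_k\le CR/k$ over separable problems thus lies between $\chi/3$ and $9\chi$. It is at least $\sqrt{M+1}/3$, in line with the slowdown for many machines reported in \cite{WZC}. The number $\chi$ can be very large when $X$ has nearly singular submatrices, and \eqref{new} improves on \eqref{old} only after a number of steps of order $\chi^2$. Part (a) shows that this delay is real.
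\end{rem}

\begin{rem}
Box and sign constraints are separable. Now let $P_1$ be a weighted $\ell_1$ norm restricted to a polyhedron $\{B\beta\le c\}$, such as the simplex. Fixing the signs and the active constraints shows that its proximal operator agrees at each point with one of finitely many affine maps. Their linear parts are the projectors onto subspaces $\{\beta:\beta_Q=0,\ (B\beta)_{Q'}=0\}$, so its Jacobian is almost everywhere one of these projectors. The proof of \eqref{new} then applies unchanged, once these subspaces are allowed as the $\beta$-factor of $\cS$ in \eqref{chi}.
\end{rem}

The next theorem allows nonseparable terms, and its constants do not involve $\sigma$.

\begin{thm}\label{T3}
We have $\Delta_k\le CR/k$ for all $k\ge1$ in each of the following cases.
\begin{enumerate}
\item[(a)] $G=I$, $P_2=\lambda_2\|\cdot\|^2$ with $\lambda_2>0$, and $\cL$, $P_1$ are arbitrary. Here
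$C=90\max\{1,\mu/(2\lambda_2)\}\,\Gamma(1)$.
\item[(b)] $G=F$, $P_1$ and $P_2$ are separable, and $\nabla\cL$ is $L$-Lipschitz. Here
$C=90\max\{1,L/\mu\}\,\Gamma(p)$.
\item[(c)] $G=I$, $P_2=\lambda_2\|\cdot\|_{2,1}$, $P_1$ is a weighted $\ell_1$ norm, possibly with sign constraints, and $\nabla\cL$ is $L$-Lipschitz. Here
$C=300\sqrt{p\max\{1,L/\mu\}(M+1+\|X\|^2)}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{T4}
Consider the square root loss with the sparse fused or sparse group lasso, or the quantile loss at level $1/2$ with the sparse group lasso. Let $M=1$ and $\lambda_2=1/8$, and fix $\mu$. For each of these models there is a fixed $X\in\R^{2\times2}$ such that, for every sufficiently large $k$, some $y$, $\lambda_1>0$ and $v^0$ give $\Delta_k^2\ge R^2/(3k)>0$.
\end{thm}

\subsection{Analysis of Algorithm Complexity}
Let $\Theta^k=\cL(r^k)+P_1(\beta^k)+P_2(b^k)$, and let $\Theta^*$ be the optimal value of \eqref{con}.

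\begin{cor}\label{C1}
Let $C=9\chi$ in the setting of Theorem~\ref{T1}, or let $C$ be as in Theorem~\ref{T3}. For $k\ge1$, the constraint residual of \eqref{con} at iterate $k+1$ has norm at most $CR/(k\sqrt\mu)$, and
\[
|\Theta^{k+1}-\Theta^*|\le\Big(R+\frac{\|z^*\|}{\sqrt\mu}\Big)\frac{CR}{k}.
\]
On each fixed instance, $\Delta_k^2=o(1/k^2)$.
\end{cor}

The work per iteration is that of \cite{WZC}, since the algorithm is the same. The number of communication rounds that guarantees $\Delta_k\le\epsilon R$ falls from $\lceil\epsilon^{-2}\rceil$ to $\lceil\min\{\epsilon^{-2},C/\epsilon\}\rceil$. The objective bound holds at the last iterate, which retains the zeros produced by thresholding. The general last-iterate objective rate is only $o(k^{-1/2})$ \cite{DY1}.

\section{Conclusion and further research}\label{sec5}
For a fixed design, the worst-case squared step of CPADMM over separable convex problems has order $1/k^2$, and principal angles determine the best constant up to an absolute factor. Among the models of \cite{WZC}, a uniform bound of this order fails in exactly three cases. In each, a Euclidean norm creates a small angle that is absent from the design.

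Theorem~\ref{T4} concerns uniform bounds proportional to $R^2$, and we do not determine the rate on a single instance of those three models. The best absolute constant in \eqref{new}, and the best dependence on $p$ in Theorem~\ref{T3}, are also not settled here.

\appendix
\section*{Appendix}
\section{Proofs of Convergence Theorems}
\subsection{A sector condition}
For $\kappa\ge1$, let $\Sigma_\kappa$ be the set of square matrices $B$ such that
\[
|\ip{x}{Bx'}|\le\tfrac\kappa2\big(\ip{x}{Bx}+\ip{x'}{Bx'}\big)\quad\text{for all }x,x'.
\]
This set is closed and convex. By scaling, $B\in\Sigma_\kappa$ if and only if $\ip{x}{Bx}\ge0$ and $|\ip{x}{Bx'}|\le\kappa\ip{x}{Bx}^{1/2}\ip{x'}{Bx'}^{1/2}$ for all $x,x'$. Put
\[
\mathsf N(J_1,J_2)=J_1+J_2-2J_1J_2,
\]
which is affine in each argument.

The following proposition is a tool with classical antecedents. For linear maps it is the estimate that characterizes Ritt operators; see \cite{BS}. Step~1 is a sectorial form of Br\'ezis's smoothing estimate for gradient flows \cite{Br}. Step~2 compares an iteration with a flow, in the spirit of \cite{Ch}.

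\begin{prop}\label{P1}
For $i=1,2$, let the Jacobian of $p_i$ lie almost everywhere in a set $\mathcal J_i$. If $\mathsf N(J_1,J_2)\in\Sigma_\kappa$ for all $J_1\in\mathcal J_1$ and $J_2\in\mathcal J_2$, then $\delta_k\le9\kappa R/k$ for all $k\ge1$.
\end{prop}

\begin{proof}
Let $\|u-u^*\|\le R$, and let $Z$ solve $\dot Z=-N(Z)$ with $Z(0)=u$.

\emph{Step 1: the flow.} We claim that
\begin{equation}\label{sq}
\int_0^\infty t\|\dot Z\|^2dt\le\tfrac12\kappa^2R^2 .
\end{equation}
Replace $p_1,p_2$ in the definition of $N$ by their mollifications, and subtract a constant so that $u^*$ remains a zero. The resulting maps are smooth and Lipschitz. Their Jacobians are averages of the matrices $\mathsf N(J_1,J_2)$, so they lie in $\Sigma_\kappa$. These maps converge uniformly to $N$. By Gronwall's inequality, their trajectories and velocities converge uniformly on bounded time intervals. It thus suffices to prove the bound on an interval $[0,t_0]$ for a smooth $N$ with Jacobian in $\Sigma_\kappa$.

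Let $Z(t,s)$ be the trajectory starting at $u^*+s(u-u^*)$, for $0\le s\le1$, and let $B=N'(Z(t,s))$. The partial derivatives satisfy $Z_{tt}=-BZ_t$ and $Z_{ts}=-BZ_s$. Put $W(s)=\int_0^{t_0}t\|Z_t\|^2dt$, so that $W(0)=0$. Then
\begin{align*}
\int_0^{t_0}\ip{Z_s}{BZ_s}\,dt&=-\frac12\int_0^{t_0}\partial_t\|Z_s\|^2dt\le\frac{R^2}2,\\
\int_0^{t_0}t^2\ip{Z_t}{BZ_t}\,dt&=-\frac12\int_0^{t_0}t^2\,\partial_t\|Z_t\|^2dt\le W(s),
\end{align*}
where the last step is an integration by parts. The sector condition and the Cauchy--Schwarz inequality give
\[
|W'(s)|\le2\int_0^{t_0}t\,|\ip{Z_t}{BZ_s}|\,dt\le\sqrt2\,\kappa R\sqrt{W(s)} .
\]
Hence $\sqrt{W(1)}\le\kappa R/\sqrt2$, which proves \eqref{sq}.

Return to the original $N$. It is monotone, so $\|\dot Z(t)\|\le\|N(u)\|$. Thus $Y(t)=\int_0^t\|\dot Z\|^2$ satisfies $Y(t)\le t\|N(u)\|^2$. From $Y(t)^2=2\int_0^tY\dot Y$ and \eqref{sq} we obtain
\begin{equation}\label{en}
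\int_0^\infty\|\dot Z\|^2dt\le\kappa R\,\|N(u)\| .
\end{equation}

\emph{Step 2: comparison with the iteration.} Take $u=u^j$ with $j\ge1$. For $t=i+\tau$, with $i\ge0$ an integer and $0\le\tau<1$, put $a=N(u^{j+i})$, $g=N(Z(t))$ and $\hat Z(t)=u^{j+i}-\tau a$. Since $N$ is firmly nonexpansive, $\ip{g-a}{Z-u^{j+i}}\ge\|g-a\|^2$. Therefore
\[
\frac12\frac d{dt}\|Z-\hat Z\|^2\le-\|g-a\|^2-\tau\ip{g-a}{a}
=-\|g\|^2+(2-\tau)\ip ga-(1-\tau)\|a\|^2 .
\]
Integrate over $[0,l]$ for an integer $l$, and put $\alpha^2=\sum_{i<l}\delta_{j+i}^2$ and $\eta^2=\int_0^l\|g\|^2dt$. As $Z(0)=\hat Z(0)$ and $\int_0^1(2-\tau)^2d\tau=7/3$, we get
\[
0\le-\eta^2+\sqrt{7/3}\,\alpha\eta-\alpha^2/2 .
\]
So $\alpha^2\le(\sqrt{7/3}+\sqrt{1/3})^2\eta^2\le\frac92\eta^2$. With \eqref{en}, this yields
\[
E_j:=\sum_{i\ge j}\delta_i^2\le c\,\delta_j\quad(j\ge1),\qquad c=\tfrac92\kappa R .
\]

\emph{Step 3: the rate.} We may assume $\delta_k>0$. From $\delta_1^2\le E_1\le c\delta_1$ we get $E_1\le c^2$. For $j<k$,
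\[
\frac1{E_{j+1}}-\frac1{E_j}\ge\frac{\delta_j^2}{E_j^2}\ge\frac1{c^2}.
\]
Hence $(k-j+1)\delta_k^2\le E_j\le c^2/j$ for $j\le k$. The choice $j=\lceil k/2\rceil$ gives $\delta_k\le2c/k$.
\end{proof}

\begin{prop}\label{P2}
Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto $\cU,\cV$, and let $\chi_0=\chi(\cU,\cV)$.
\begin{enumerate}
\item[(i)] $\mathsf N(\Pi_1,\Pi_2)\in\Sigma_{\chi_0}$.
\item[(ii)] Let $\gamma\ge1$. For $i=1,2$, let $J_i$ be symmetric with $0\preceq J_i\preceq I$, let it commute with $\Pi_i$, and let $\|J_i-\Pi_i\|\le\gamma/(1+\gamma)$. Then $\mathsf N(J_1,J_2)\in\Sigma_{10\gamma\chi_0}$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By Section~\ref{sec23}, the defining inequality holds on each invariant line and plane. Add these inequalities.

(ii) The skew part of $\mathsf N(J_1,J_2)$ is $-[J_1,J_2]$, and its symmetric part is
\[
Q=(J_1-J_2)^2+J_1(I-J_1)+J_2(I-J_2).
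\]
Write $|x|_Q^2=\ip x{Qx}$ and $E_i=J_i-\Pi_i$. In a common eigenbasis of $J_i$ and $\Pi_i$, we have $J_i(I-J_i)=|E_i|(I-|E_i|)\succeq E_i^2/\gamma$. Consequently
\[
\|(J_1-J_2)x\|\le|x|_Q,\qquad\|E_ix\|\le\sqrt\gamma\,|x|_Q,\qquad\|(\Pi_1-\Pi_2)x\|\le\sqrt{3\gamma}\,|x|_Q .
\]
The last bound follows from $\Pi_1-\Pi_2=(J_1-J_2)-E_1+E_2$ and the Cauchy--Schwarz inequality. Since $E_1$ commutes with $J_1$ and $E_2$ with $\Pi_2$,
\[
[J_1,J_2]=[\Pi_1,\Pi_2]+[\Pi_1-\Pi_2,E_2]+[E_1,J_2-J_1].
\]
By (i), $|\ip x{[\Pi_1,\Pi_2]x'}|\le\chi_0\|(\Pi_1-\Pi_2)x\|\,\|(\Pi_1-\Pi_2)x'\|$. For symmetric $B,C$ we have $|\ip x{[B,C]x'}|\le\|Bx\|\|Cx'\|+\|Cx\|\|Bx'\|$. Altogether,
\[
|\ip x{\mathsf N(J_1,J_2)x'}|\le\big(1+3\gamma\chi_0+2\sqrt3\,\gamma+2\sqrt\gamma\big)|x|_Q|x'|_Q\le10\gamma\chi_0|x|_Q|x'|_Q .\qedhere
\]
\end{proof}

\begin{prop}\label{P3}
Suppose that for each $(\beta,r)\in\cS$ there is $\beta'$ with $(\beta',-X\beta')\in\cS$, $G\beta'\in\cE$ and
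\[
\|\beta-\beta'\|\le t\,\omega,\qquad\text{where }\ \omega^2=\dist(G\beta,\cE)^2+\|X\beta+r\|^2 .
\]
Then $\chi(\cU(\cS),\cV(\cE))\le\Gamma(t)$.
\end{prop}

\begin{proof}
For $x=A(\beta,r)$, minimizing over $b$, $a$ and the $\beta_m$ gives
\begin{equation}\label{dist}
\dist(x,\cV(\cE))^2=\dist(G\beta,\cE)^2+\sum_m\big\|(I+X_mX_m^\top)^{-1/2}(X_m\beta+r_m)\big\|^2\ge\frac{\omega^2}{1+\|X\|^2}.
\end{equation}
The point $x'=A(\beta',-X\beta')$ lies in $\cU(\cS)\cap\cV(\cE)$, and
\[
x-x'=A\big(\beta-\beta',-X(\beta-\beta')\big)+A(0,X\beta+r).
\]
Thus $\|x-x'\|\le(t\sqrt{M+\rho+\|X\|^2}+1)\,\omega\le\Gamma(t)\dist(x,\cV(\cE))$.
\end{proof}

Let $U$ be the matrix $A$ with its columns normalized. Then $p_1(u)=U\prox_{\varphi_1\circ U}(U^\top u)$. The map $p_2$ is $\prox_{P_2}$ on the first block, the identity on the second, and an affine projection on the rest. Let $\Pi_0$ be the projector onto $\cV(\{0\})$. Almost everywhere, the Jacobians of $p_1$ and $p_2$ therefore have the form
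\begin{equation}\label{jac}
J_1=U\operatorname{diag}(J_\beta,J_r)U^\top,\qquad J_2=\operatorname{diag}(J_b,0,0,0)+\Pi_0 .
\end{equation}
Here $J_\beta$, $J_r$ and $J_b$ are Jacobians of the proximal operators of $P_1(\cdot/\sqrt{M+\rho})$, $\cL$ and $P_2$.

\subsection{Proof of Theorem \ref{T1}}
By separability, $J_\beta$, $J_r$ and $J_b$ are diagonal with entries in $[0,1]$. Hence $J_1$ and $J_2$ are convex combinations of the projectors onto the spaces $\cU(\cS)$ and $\cV(\cE)$ in \eqref{chi}, respectively. Since $\mathsf N$ is affine in each argument and $\Sigma_\chi$ is convex, Proposition~\ref{P2}(i) gives $\mathsf N(J_1,J_2)\in\Sigma_\chi$. Proposition~\ref{P1} and \eqref{basic} prove \eqref{new}.

Next fix coordinate subspaces $\cS,\cE$. Form the submatrix $B$ of $(X^\top,G^\top)^\top$ whose columns are the free coordinates of $\beta$, and whose rows are the coordinates of $r$ and $b$ that are set to zero. For $(\beta,r)\in\cS$, identifying $\beta$ with its free part, we have $\|B\beta\|\le\omega$. Its projection $\beta'$ onto $\ker B$ satisfies the hypothesis of Proposition~\ref{P3} with $t=1/\sigma$. So $\chi\le\Gamma(1/\sigma)$.

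For the lower bound, let $\iota=(1,0,\dots,0)^\top$, $\cS=\R\iota\times\R^n$, $\cE=\{0\}$ and $x=A(\iota,-X\iota)$. By \eqref{dist}, $\cU(\cS)\cap\cV(\cE)=\{0\}$ and $\dist(x,\cV(\cE))=\|G\iota\|=1$. Thus $\chi\ge\|x\|\ge\sqrt{M+1}$. \qed

\subsection{Proof of Theorem \ref{T2}}\label{start}
Any $u^0$ whose second block has the form $K\beta^0$ defines a start through $w^0=p_2(u^0)$ and $\zeta^0=w^0-u^0$. For such a start, $u^{k+1}=u^k-N(u^k)$ also holds at $k=0$, and $R\le\|u^0-u^*\|$. In all three examples, $y=0$ and $v^*=0$.

(a) Let $\cS,\cE$ attain \eqref{chi}. Let $\cL$, $P_1$ and $P_2$ be the sums of the absolute values of the coordinates that $\cS$ and $\cE$ set to zero. Near the origin, $p_1$ and $p_2$ are then the projectors onto $\cU(\cS)$ and $\cV(\cE)$. Since $\chi^2\ge2$, there is an invariant plane with $\sin\theta=1/\chi$. Choose a small $u^0\ne0$ in the intersection of this plane with $\cU(\cS)$. By \eqref{plane},
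\[
\Delta_k=\chi^{-1}(1-\chi^{-2})^{k/2}R .
\]
For $k=\lfloor\chi^2\rfloor$ we have $k\ge2\chi^2/3$ and $(1-\chi^{-2})^{k/2}\ge1/2$. This proves (a).

(b), (c) Let $P_2=0$, and write $x=A(\iota,-X\iota)=U\alpha$. For a convex $\psi$ minimized at $0$, choose the separable functions $P_1$ and $\cL$ so that
\[
\varphi_1(U\xi)=\sum_{i:\,\alpha_i\ne0}\alpha_i^2\,\psi(\xi_i/\alpha_i).
\]
Then $p_2(sx)=sx$ and $p_1(sx)=\prox_\psi(s)\,x$. From $u^0=s_0x$ we get $w^k=s_kx$ and $\zeta^k=0$, with $s_{k+1}=\prox_\psi(s_k)$. The choice $\psi=|\cdot|$, $s_0=k+1$ gives (b).

For (c), take $\psi(s)=|s|^\nu/\nu$ with $\nu>2$, and $s_0=1$. Then $s_k-s_{k+1}=s_{k+1}^{\nu-1}$, so $s_k\downarrow0$ and $s_{k+1}^{2-\nu}-s_k^{2-\nu}\to\nu-2$. Hence $\Delta_k\asymp k^{-1-1/(\nu-2)}$, and it remains to take $\nu$ large. \qed

\subsection{Proof of Theorem \ref{T3}}
(a) Let $\gamma=\max\{1,1/(2\lambda_2)\}$. In \eqref{jac}, $J_b=I/(1+2\lambda_2)$. Take $\Pi_2=\Pi_0$, and let $\Pi_1$ be the spectral projector of $J_1$ for the eigenvalues above $1/2$. Its range is $\cU(\cS)$ for some subspace $\cS$. Proposition~\ref{P3} applies with $\cE=\{0\}$, $\beta'=0$ and $t=1$. Propositions~\ref{P2}(ii) and~\ref{P1} finish the proof.

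(b) Let $\gamma=\max\{1,L\}$, so that $J_r\succeq I/(1+\gamma)$. Obtain $\Pi_1,\Pi_2$ from \eqref{jac} by replacing $J_r$ with $I$ and rounding the diagonal entries of $J_\beta$ and $J_b$ to the nearer of $0$ and $1$. Then $\cS=\{\beta:\beta_Q=0\}\times\R^n$ and $\cE=\{b:b_{Q'}=0\}$ for some index sets $Q,Q'$.

The differences indexed by $Q'$ join $\{1,\dots,p\}$ into intervals. On each interval let $\beta'$ be constant, equal to one entry $\beta_j$ from that interval, with $j\in Q$ if possible. Then $\beta'_Q=0$ and $F\beta'\in\cE$. Each entry of $\beta-\beta'$ is at most $\sqrt p$ times the norm of the differences inside its interval. Hence $\|\beta-\beta'\|\le p\|(F\beta)_{Q'}\|$, and Proposition~\ref{P3} applies with $t=p$. Conclude as in (a).

(c) This part does not use the sector condition. Instead we bound the path length of the multiplier $f$, using the fact that the subgradients of both penalties respect signs. Let $\gamma=\max\{1,L\}$ and $\Lambda^2=\gamma(M+1+\|X\|^2)\ge2$. All indices $k$ below are at least $1$.

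\emph{Step 1: dissipation.} Put $h^k=N(u^k)=w^k-x^{k+1}$, $\xi^{k+1}=\zeta^k+h^k$ and $q^k=-f^k$. By \eqref{two}, $\xi^{k+1}\in\partial\varphi_1(x^{k+1})$ and $-\zeta^k\in\partial\varphi_2(w^k)$. In components,
\begin{gather*}
A^\top\xi^{k+1}=(s^{k+1},g^{k+1}),\quad s^{k+1}\in\partial P_1(\beta^{k+1}),\quad g^{k+1}=\nabla\cL(r^{k+1}),\\
q^k\in\partial P_2(b^k),\qquad e_m^k=-X_m^\top d_m^k .
\end{gather*}
It follows that
\begin{equation}\label{Ah}
A^\top h^k=(s^{k+1}+q^k-X^\top d^k,\ g^{k+1}-d^k).
\end{equation}
Let $\varepsilon_k^2=\delta_k^2-\delta_{k+1}^2$. Using $-h^{k+1}=\D x^{k+1}-\D\zeta^k$ and $\D h^k=\D\xi^{k+1}-\D\zeta^k=\D w^k-\D x^{k+1}$, we find
\begin{align}
\varepsilon_k^2&=\|\D h^k\|^2+2\ip{\D x^{k+1}}{\D\xi^{k+1}}-2\ip{\D w^k}{\D\zeta^k}\notag\\
&\ge\|\D h^k\|^2+2\ip{\D\beta^{k+1}}{\D s^{k+1}}+\tfrac2\gamma\|\D g^{k+1}\|^2 .\label{diss}
\end{align}
The inequality uses monotonicity of $\partial\varphi_2$ and cocoercivity of $\nabla\cL$. Each product $\D\beta_j^{k+1}\D s_j^{k+1}$ is nonnegative. By \eqref{Ah} and \eqref{diss},
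\[
\|\D d^k\|^2\le(\|\D h^k\|+\|\D g^{k+1}\|)^2\le\tfrac32\gamma\varepsilon_k^2,
\]
and $\|\D s^{k+1}+\D q^k\|\le\sqrt{M+1}\,\|\D h^k\|+\|X\|\|\D d^k\|$. Therefore
\begin{equation}\label{de}
\|\D d^k\|^2+\|\D e^k\|^2\le\tfrac32\Lambda^2\varepsilon_k^2,\qquad\|\D s^{k+1}+\D q^k\|^2\le\tfrac52\Lambda^2\varepsilon_k^2 .
\end{equation}

\emph{Step 2: the path of $q$.} We have $\D q^k=\beta^{k+1}-b^{k+1}$. Call $j$ \emph{outward} if $q_j^{k+1}\D q_j^k>0$, and let $o^k$ be the restriction of $\D q^k$ to the outward coordinates. For every other $j$, $|\D q_j^k|=|q_j^k|-|q_j^{k+1}|$. Hence
\begin{equation}\label{tv}
\|\D q^k\|_1\le\|q^k\|_1-\|q^{k+1}\|_1+2\|o^k\|_1 .
\end{equation}
Let $j$ be outward, say with $q_j^{k+1}>0$ and $\alpha=\D q_j^k>0$; the other sign is symmetric. A subgradient of the group norm never has the sign opposite to its argument, so $b_j^{k+1}\ge0$ and $\beta_j^{k+1}\ge\alpha$. If $\beta_j^{k+2}>0$, then $\D s_j^{k+1}=0$. Otherwise $|\D\beta_j^{k+1}|\ge\alpha$. In both cases $\alpha|\D s_j^{k+1}|\le\D\beta_j^{k+1}\D s_j^{k+1}$. Writing $\alpha^2=\alpha(\D s_j^{k+1}+\D q_j^k)-\alpha\D s_j^{k+1}$ and using Young's inequality, we get
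\[
\alpha^2\le(\D s_j^{k+1}+\D q_j^k)^2+2\D\beta_j^{k+1}\D s_j^{k+1}.
\]
By \eqref{diss} and \eqref{de}, $\|o^k\|^2\le3\Lambda^2\varepsilon_k^2$.

Now sum over a window $i=k,\dots,k+l-1$. There $\sum\varepsilon_i^2\le\delta_k^2$ and $\|\D q^i\|\le\delta_k$, while $\|q^k-q^{k+l}\|\le2R$. From \eqref{de} and \eqref{tv},
\begin{equation}\label{dual}
\sum_i\|\D\zeta^i\|^2\le\tfrac32\Lambda^2\delta_k^2+2\sqrt p\,\delta_k\big(R+\sqrt{3l}\,\Lambda\delta_k\big).
\end{equation}

\emph{Step 3: the primal steps.} We use the standard descent estimate for the augmented Lagrangian, as in \cite{HLR}. Let
\[
\Phi^k=\varphi_1(x^{k+1})+\varphi_2(w^k)+\ip{\zeta^k}{h^k}+\tfrac12\|h^k\|^2-\Theta^* .
\]
The $w$-update lowers the augmented Lagrangian by at least $\frac12\|\D w^k\|^2$. The multiplier update raises it by $\|\D\zeta^k\|^2$, and the $x$-update does not raise it. Thus $\frac12\|\D w^k\|^2\le\Phi^k-\Phi^{k+1}+\|\D\zeta^k\|^2$, and
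\[
\delta_k^2=\|\D w^k-\D\zeta^k\|^2\le4(\Phi^k-\Phi^{k+1})+6\|\D\zeta^k\|^2 .
\]
The subgradient inequalities at $w^*$, and at $x^{k+1}$ and $w^k$, give
\[
\ip{\zeta^k-\zeta^*}{h^k}\le\Phi^k\le\ip{w^k-w^*}{h^k}.
\]
So $|\Phi^k|\le R\delta_k$. Summing over the window and using \eqref{dual}, we obtain
\begin{equation}\label{rec}
l\,\delta_{k+l}^2\le20\sqrt p\,R\delta_k+\big(9\Lambda^2+21\Lambda\sqrt{pl}\big)\delta_k^2 .
\end{equation}

\emph{Step 4: induction.} Let $C=300\Lambda\sqrt p$. We show that $\delta_j\le CR/j$. For $j\le C^2$ this follows from \eqref{basic}. For $j>C^2$, take $k=\lceil j/2\rceil$ and $l=\lfloor j/2\rfloor\ge j/3$. By induction $\delta_k\le2CR/j$, and \eqref{rec} gives
\[
\delta_j^2\le\frac{C^2R^2}{j^2}\Big(\frac{120\sqrt p}C+\frac{108\Lambda^2}{C^2}+\frac{146\Lambda\sqrt p}C\Big)\le\frac{C^2R^2}{j^2}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{T4}}
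Let $n=p=2$, with a single group. The square root loss of \cite{WZC} is then $\|r\|/2$, and the quantile loss is $\|r\|_1/4$. Dividing the objective and the multipliers by $\mu$ does not affect the argument. For $0<\phi<\pi/4$ and $\tau>0$, put $a=(\cos\phi,\sin\phi)^\top$ and $y=X\beta^*+r^*$, with the following data.
\begin{itemize}
\item \emph{Square root, fused.} Take $X=\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$, $\beta^*=\tau\mathbf1$, $r^*=\tau a$, $d^*=a/2$, $f^*=0$ and $\lambda_1=\frac12\cos\phi$. Set $\cS=\R^2\times\R a$ and $\cE=\{0\}$.
\item \emph{Square root, group.} Take the same data, except that $f^*=-\lambda_2\mathbf1/\sqrt2$, $\lambda_1=\frac12\cos\phi-\lambda_2/\sqrt2$ and $\cE=\R\mathbf1$.
\item \emph{Quantile, group.} Take $X=I$, $\beta^*=\tau a$, $r^*=(1,0)^\top$, $f^*=-\lambda_2a$, $\lambda_1=\frac14-\lambda_2\cos\phi$ and $d^*=\lambda_1\mathbf1+\lambda_2a$. Set $\cS=\R^2\times\R r^*$ and $\cE=\R a$. The first entry of $d^*$ is $\frac14$, and the second lies in $(0,\frac14)$.
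\end{itemize}
In each case $d^*\in\partial\cL(r^*)$, $-f^*\in\partial P_2(G\beta^*)$ and $X^\top d^*+G^\top f^*=\lambda_1\mathbf1\in\partial P_1(\beta^*)$. With $e^*=-X^\top d^*$, this is a saddle point.

At this point, each scalar soft-thresholding operator is locally a translation or locally zero. Indeed, either its output is nonzero, or its multiplier is interior to the subdifferential. The proximal operator of $c\|\cdot\|$ is smooth where its output $x$ is nonzero. Its Jacobian there has eigenvalue $1$ along $x$ and $\|x\|/(\|x\|+c)$ orthogonally to $x$. Hence $p_1$ and $p_2$ are differentiable at $w^*+\zeta^*$ and $u^*$, respectively. As $\tau\to0$, their Jacobians tend to the projectors onto $\cU(\cS)$ and $\cV(\cE)$.

Let $s(\phi)$ be the minimum of $\dist(x,\cV(\cE))$ over unit vectors $x\in\cU(\cS)$. It is continuous on $[0,\pi/4)$. By \eqref{dist}, it vanishes exactly when some $\beta\ne0$ has $(\beta,-X\beta)\in\cS$ and $G\beta\in\cE$. In each of the three cases this happens at $\phi=0$ and at no $\phi\in(0,\pi/4)$. For every large $k$ we may therefore choose $\phi$ with $s(\phi)=k^{-1/2}$. The two subspaces then have an invariant plane with $\sin\theta=k^{-1/2}$. Let $x\in\cU(\cS)$ be a unit vector in that plane.

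Start from $u^0=u^*+\epsilon x$ as in Section~\ref{start}, so that $0<R\le\epsilon$. The chain rule and \eqref{plane} give
\[
\lim_{\tau\to0}\ \lim_{\epsilon\to0}\ \frac{\Delta_k^2}{\epsilon^2}=\sin^2\theta\cos^{2k}\theta=\frac1k\Big(1-\frac1k\Big)^k .
\]
For large $k$ this exceeds $1/(3k)$. Choose $\tau$ small, and then $\epsilon$ small. \qed

\subsection{Proof of Corollary \ref{C1}}
The constraint residual has norm $\|\D\zeta^k\|\le\Delta_k$. By \eqref{two}, $x^{k+1}=w^{k+1}-\D\zeta^k$, $\zeta^{k+1}-\D w^k\in\partial\varphi_1(x^{k+1})$ and $-\zeta^{k+1}\in\partial\varphi_2(w^{k+1})$. The subgradient inequalities at these points and at $w^*$ give
\[
-\ip{\zeta^*}{\D\zeta^k}\le\Theta^{k+1}-\Theta^*\le-\ip{\zeta^{k+1}}{\D\zeta^k}-\ip{w^{k+1}-w^*}{\D w^k}+\ip{\D w^k}{\D\zeta^k}.
\]
The last term is nonpositive for $k\ge1$. By \eqref{basic}, $|\Theta^{k+1}-\Theta^*|\le(R+\|\zeta^*\|)\Delta_k$. Undoing the scaling by $\mu$ gives the stated bounds.

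Finally, $u^k$ converges to a zero of $N$, so $\|v^k-v^\infty\|_H\to0$ for some saddle point $v^\infty$. Apply the relevant theorem to the run that starts at $v^j$, with $j=\lfloor k/2\rfloor$ and $v^*=v^\infty$. It gives $k\Delta_k\le2C\|v^j-v^\infty\|_H\to0$. \qed

\end{document}
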